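# Who Should Speak First? Asymptotically Optimal Turn-Taking Discussion Against Uninformed Chameleons

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that share knowledge may have to expose impostors in a conversation that the impostors can hear. We study this problem through a version of The Chameleon with unrestricted discussion. The non-chameleons hold arbitrarily correlated clues on independent, identically distributed topics, with known laws on finite alphabets. Any number of chameleons may collude, but they hold no clues. All messages, including votes, are public and are sent in turn.

For a fixed number of players, we determine the exact region of error exponents for confirming an accusation. Whenever the chameleons are identifiable, we also determine the leading constant in the expected number of topics needed to name them with vanishing error probability. Both limits are attained without coding: the players state their clues plainly, in decreasing order of suspicion.

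When identified chameleons may guess the secret word, we determine the exponent of the losing probability within a factor of three. For one chameleon, $K$ equally likely words, and conditionally independent, uniformly informative noisy views of the word's features, the value with $N$ players is $1-K^{-1/N}-o(1)$ as $N\to\infty$. A large group therefore loses nothing asymptotically by knowing the secret only vaguely.

## 1 Introduction

Agents based on large language models (LLMs) increasingly work in groups whose members cannot all be trusted. To be recognized by its partners, an agent must show what it knows. Each such statement also teaches an impostor what to say next.

Karabag, Sobotka and Topcu [16] study this conflict in The Chameleon. In this game, $N-1$ players know a secret word and try to identify the one player who does not, without giving the word away. The authors bound the performance of two families of stationary strategies, and they construct a strategy that wins with probability of order $(\log N)/N$. Their analysis omits the discussion phase. Their strategy uses a code that every non-chameleon can check against the same exact secret.

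Agents with different models or contexts rarely share such a secret. Their knowledge is only correlated, so an honest statement can look wrong, and some statements can be checked only by several agents together. This raises the question we answer here: how should such a group hold a discussion, and how well can any discussion work?

We describe the answer by a polytope. Every conversation divides the entropy of the group's clues among the players, according to who disclosed it first. A player earns trust only from its own share. We show that the divisions produced by plain speaking orders already determine the optimal performance of all interactive strategies. We then show that the group can steer toward the right division while the chameleons adapt, because the best order depends on the current suspicions and not on what will be said.

Our contributions, all for chameleons without clues and for public speech in turn, are the following.

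- For every finite knowledge structure and every family of possible chameleon coalitions, we characterize the error exponents for confirming an accusation, with a strong converse (Theorem 1).
- We find the asymptotically optimal expected number of topics for naming identifiable chameleons. One family of strategies attains it for all coalitions simultaneously (Theorem 2).
- With the second chance, we determine the losing exponent within a factor of three (Theorem 3). For one chameleon and independent, uniformly informative noisy views, we determine the value as $N\to\infty$ (Theorem 4).

As a special case, the largest sum of exponents with which a group can rule out single impostors is Han's dual total correlation (Corollary 1).

## 2 Related Work

***Hidden-identity games:*** Our starting point is [16]. Avsian and Heck [1] evaluate the same conflict empirically in LLMs. Carminati et al. [4] define equilibria for general hidden-role games and show that computing the value is NP-hard without private communication. As in [4, 16], the team commits to a strategy that its adversaries know.

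***Authentication and impersonation:*** Simmons [21] and Maurer [18] bound impersonation probabilities by the information that messages carry about a shared key. Naor and Rothblum [19] study impersonators who learn by listening. Our mimicking chameleons and the upper bound in Theorem 4 follow these ideas. For correlated observations, Willems and Ignatenko [22] show that the best false-acceptance exponent for one user and a trusted verifier is the mutual information. In our setting no verifier is trusted, and testing one player weakens the tests of the others.

***Public discussion and polymatroids:*** Csiszár and Narayan [7] determine the multiterminal secret key capacity against a passive eavesdropper. Their converse assigns a rate to each speaker by the chain rule. We use a pointwise form of this assignment, and interpret it as a likelihood ratio against active impostors. The polytope we use is classical [8, 11], and Madiman [17] discusses it as the core of a cooperative game.

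***Sequential and adversarial testing:*** Chernoff [5] solves sequential testing with a fixed menu of experiments. Brandão et al. [3] allow an adaptive adversary to choose the sampling distributions, and Fellouris et al. [9] study Byzantine sensors. Here the tester designs the whole conversation, and this design changes what the adversary can do. We borrow approachability from Blackwell [2], exponential weights from Freund and Schapire [10], and the guess-then-confirm structure from Yamamoto and Itoh [23]. To our knowledge, the characterizations below are new.

## 3 The Chameleon Game with Clues and Discussion

### 3.1 Rules and Notation

Logarithms are natural. For $R\in\mathbb R^N$ and $J\subseteq[N]$, we write $R(J)=\sum_{i\in J}R_i$.

***Identity assignment:*** There is a finite set $\Theta$ of at least two *scenarios*. Scenario $\theta$ specifies a nonempty set $A_\theta\subseteq[N]$ of non-chameleons. The remaining players $S_\theta$ are chameleons. The set $S_\theta$ may be empty unless we say otherwise.

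***Topics, clues, and secret word:*** Each topic $t=1,2,\dots$ has a feature $W_t$. Its law $\nu$ has full support on a finite set $\mathcal W$ with $|\mathcal W|\ge2$. When the topic is *opened*, each non-chameleon $i$ privately sees a clue $X_{i,t}$ in a finite set $\mathcal X_i$. The features and clues are i.i.d. across topics, and the clues on one topic have a known joint law $P_\theta$. We write $\mathcal X=\prod_i\mathcal X_i$.

In a game with $n$ topics, the secret word is $(W_1,\dots,W_n)$, so there are $K=|\mathcal W|^n$ words. The knowledge structure of [16] is the case $X_{i,t}=W_t$.

***Discussion and verdict:*** A strategy determines from the public transcript whether to open a topic, call on a player, or stop with a verdict. A non-chameleon draws its message from a countable set, with a law that depends on the transcript and its own opened clues. The non-chameleons share no other secret randomness. When the number of topics is fixed, the number of messages is bounded, but the strategy may choose any bound.

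***Chameleons:*** The chameleons know the scenario and the strategy, hear every message, collude, and have unlimited computing power. They see no clues.

***Winning conditions:*** In the *full game* with $n$ topics, the scenario is uniformly random and always contains a chameleon. After a correct verdict, the chameleons get one guess at the secret word. The non-chameleons win if the verdict is the true scenario and the guess is wrong. We write $V_n$ for the supremum of the winning probabilities that they can guarantee.

**Remark 1.** Votes cast in turn are messages, so our converse results cover them. They do not cover the simultaneous ballots of [16]. Our achievability results hold under either voting rule when the non-chameleons are a majority, since they can all vote for the public verdict.

### 3.2 What Makes Discussion Challenging?

A player who speaks late can imitate the earlier speakers. A player who speaks early can be checked only against other players, who may be lying. The chameleons may also give up on blending in and try to cast doubt on someone else.

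The non-chameleons have many possible responses, such as hashes, partial hints, and challenges that mix several topics. A converse has to cover all of these, and an optimal strategy has to withstand chameleons that change their behavior over time.

## 4 Theoretical Analysis of Discussion Strategies

All proofs are in the appendix. Let $Q$ be a distribution on $\mathcal X$ and let $\sigma$ be an ordering of the players. Define

$$R^\sigma_i(Q)=H_Q\big(X_i\mid X_j:\ j\text{ precedes }i\text{ in }\sigma\big),$$

$$B(Q)=\{R\in\mathbb R^N:\ R(J)\le H_Q(X_J)\text{ for all }J,\text{ with equality for }J=[N]\}.$$

**Fact 1** (Edmonds [8], Fujishige [11]). *The set $B(Q)$ is the convex hull of the vectors $R^\sigma(Q)$. If $\sigma$ lists the players by nonincreasing $s_i$, then $R^\sigma(Q)$ maximizes $\sum_i s_iR_i$ over $B(Q)$. Every nonnegative $v$ with $v(J)\le H_Q(X_J)$ for all $J$ is dominated coordinatewise by a point of $B(Q)$.*

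The *evidence against scenario $\phi$* is

$$g_\phi(Q,R)=\ell_\phi(Q)-R(A_\phi),\qquad \ell_\phi(Q)=\mathbb E_Q\big[-\log P_\phi(X_{A_\phi})\big]\in[0,\infty].$$

For $R\in B(Q)$, it is a sum of two nonnegative terms:

$$g_\phi(Q,R)=KL(Q_{A_\phi}\|P_\phi)+\big(H_Q(X_{A_\phi})-R(A_\phi)\big).\tag{1}$$

The first term measures how badly the supposed non-chameleons fit together. The second measures how much of their knowledge the supposed chameleons disclosed before them.

### 4.1 Converse Result for Arbitrary Strategies

Given a strategy, its *$Q$-play* is the experiment in which all $N$ players receive clues with law $Q$ and follow the strategy. Chameleons *mimic* the $Q$-play if they draw each message from its conditional law in that play, given the transcript. This requires only next-message prediction, and it is enough to limit every strategy.

**Proposition 1.** *Fix $Q$ and numbers $E_\phi\in[0,\infty)$. For infinitely many $n$, take a strategy and a set $F_n$ of completed transcripts that open at most $n$ topics. Suppose that*

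- *the probability of $F_n$ in the $Q$-play is bounded away from zero, and*
- *in each scenario $\phi$, against all chameleon strategies, $\Pr_\phi(F_n)\le e^{-nE_\phi+o(n)}$.*

*Then some $R\in B(Q)$ satisfies $g_\phi(Q,R)\ge E_\phi$ for all $\phi$.*

### 4.2 Achievability Results for Plain Strategies

A *plain discussion* has $m$ blocks of $b$ fresh topics. In block $k$, every player states its $b$ clues, in an order $\sigma_k$ determined by the earlier blocks. A malformed message is read as a fixed valid one. Let $Q_k$ be the empirical joint distribution of the statements in block $k$. The *score* of scenario $\phi$ is

$$G_\phi=\frac1m\sum_{k=1}^m g_\phi\big(Q_k,R^{\sigma_k}(Q_k)\big).$$

The chameleons cannot manufacture much evidence against the true scenario.

**Proposition 2.** *In scenario $\phi$, for every ordering rule, every chameleon strategy and every real $c$,*
$$\Pr\nolimits_\phi(G_\phi\ge c)\le(b+1)^{mN|\mathcal X|}\,e^{-mbc}.$$

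We next choose the orders. Let $\mathcal L$ be a family of nonempty subsets $\Psi\subseteq\Theta$, each with a finite target $E_\Psi$. Write $g_\Psi$ and $G_\Psi$ for the averages of $g_\phi$ and $G_\phi$ over $\phi\in\Psi$. In each block, the *suspicion rule* works as follows.

- Give each $\Psi$ a weight that grows exponentially with the amount by which its evidence lags behind its target.
- Draw $\Psi$ by these weights and $\phi$ uniformly from $\Psi$. The *suspicion* of a player is its probability of being a chameleon in $\phi$.
- Call first on a designated set $S$ of accused players, and then on the others. Within each group, go in decreasing order of suspicion.

**Proposition 3.** *Let $\mathcal Q$ be a compact set of distributions under which $X_S$ and $X_{[N]\setminus S}$ are independent, where $S$ may be empty. Suppose that for each $Q\in\mathcal Q$, some $R\in B(Q)$ satisfies $g_\Psi(Q,R)\ge E_\Psi$ for all $\Psi\in\mathcal L$.*

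*Then for every $\eta>0$ there are $m$, $\omega>0$ and a suspicion rule, none depending on $b$, with the following property. Whenever every $Q_k$ is within $L1$-distance $\omega$ of $\mathcal Q$, we have $G_\Psi\ge E_\Psi-\eta$ for all $\Psi\in\mathcal L$.*

### 4.3 Exact Limits for Confirming and Naming the Chameleons

Suppose first that the group wants to check one scenario $\theta$, so the verdict is *confirm* or *reject*. A vector $(E_\phi)_{\phi\ne\theta}$ of nonnegative reals is *achievable for $\theta$* if there are strategies with $n$ topics such that, uniformly over chameleon strategies,

$$\Pr\nolimits_\theta(\text{confirm})\to1,\qquad \Pr\nolimits_\phi(\text{confirm})\le e^{-nE_\phi+o(n)}\quad(\phi\neq\theta).$$

Below, $q$ ranges over the distributions on $\prod_{i\in S_\theta}\mathcal X_i$. It represents the clues that the chameleons make up.

**Theorem 1.** *A vector $(E_\phi)_{\phi\neq\theta}$ is achievable for $\theta$ if and only if for every $q$ there is $R\in B(P_\theta\times q)$ with*
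$$E_\phi\le g_\phi(P_\theta\times q,R)\quad\text{for all }\phi\ne\theta.$$
*Plain discussions with the suspicion rule attain every such vector. The condition remains necessary if $\Pr_\theta(\mathrm{confirm})$ is only required to stay bounded away from zero.*

Now suppose that the group must find the scenario and may open topics as needed. A strategy is *$\delta$-reliable* if it gives a wrong verdict with probability at most $\delta$, in every scenario and against all chameleon strategies. Let $T_\theta$ be the supremum, over chameleon strategies in scenario $\theta$, of the expected number of opened topics. A play without a verdict counts as infinitely long. Define

$$C_\theta=\inf_q\ \max_{R\in B(P_\theta\times q)}\ \min_{\phi\ne\theta}\ g_\phi(P_\theta\times q,R)\in[0,\infty].$$

**Theorem 2.**

*(a) Every family of $\delta$-reliable strategies satisfies $\liminf_{\delta\to0}T_\theta/\log(1/\delta)\ge1/C_\theta$ for every $\theta$.*

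*(b) If every $C_\theta$ is positive, there is a family of $\delta$-reliable strategies, composed of plain discussions, such that*
$$\lim_{\delta\to0}\frac{T_\theta}{\log(1/\delta)}=\frac1{C_\theta}\quad\text{for all }\theta\text{ simultaneously.}$$

*(c) We have $C_\theta=0$ if and only if $P_\theta\times q=P_\phi\times q'$ for some $\phi\ne\theta$ and some laws $q,q'$ on the clues of $S_\theta,S_\phi$.*

In case (c), the chameleons of the two scenarios can make up clues and produce identically distributed transcripts. Thus part (b) applies whenever identification is possible.

### 4.4 The Game with a Second Chance

Theorem 2 counts the knowledge that a discussion consumes. In the full game, the group must also keep the word hidden. Let $h=-\log\max_w\nu(w)$, and define

$$\Gamma=\inf_Q\max_{R\in B(Q)}\min_{\theta\ne\phi}\frac{g_\theta(Q,R)+g_\phi(Q,R)}2,\qquad \Lambda=\Big(\frac1\Gamma+\frac1h\Big)^{-1}.$$

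Here $Q$ ranges over all distributions on $\mathcal X$, and we set $1/0=\infty$ and $1/\infty=0$.

**Theorem 3.** *For fixed scenarios and laws, as $n\to\infty$,*
$$e^{-3n\Lambda-o(n)}\le1-V_n\le e^{-n\Lambda+o(n)}.$$

For large groups with noisy views of the secret, we can find the value itself. Suppose that there is one uniformly random chameleon. Given $W_t=w$, the clues are independent, and player $i$'s clue has law $D_i^w$ on a common finite alphabet $\mathcal Y$. Adapting a term from [16], we call the views *$\alpha$-revealing* if $L1(D_i^w,D_i^{w'})\ge\alpha$ for all $i$ and all $w\ne w'$.

**Theorem 4.** *Fix $\nu$, $\mathcal Y$ and $\alpha>0$. There is a sequence $\xi_N\to0$ such that, for all $N\ge3$, all $n$ and all $\alpha$-revealing views,*
$$1-e^{-nH(\nu)/N}-\xi_N\ \le\ V_n\ \le\ 1-e^{-nH(\nu)/N}.$$
*For uniform $\nu$, the upper bound is $1-K^{-1/N}$.*

The strategy lets a few players give faint hints about a feature. The whole group then pools its clues to learn that feature and scores the hints. A player stops giving hints once its score reaches a threshold. This divides almost all of the word's entropy equally among the players.

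## 5 Closed Forms and Discussion

Han's dual total correlation [13] is
$$\mathrm{DTC}(X_1,\dots,X_k)=H(X_1,\dots,X_k)-\sum_{i=1}^kH(X_i\mid X_{-i}),$$
where $X_{-i}$ denotes the other $k-1$ variables.

**Corollary 1.** *Let $P$ be a distribution on $\mathcal X$. In scenario $i\in[N]$, player $i$ is the only chameleon, and the other clues follow the marginal of $P$. In scenario $0$, there is no chameleon, and the clues follow $P$.*

*(a) Let $\Theta=\{0,1,\dots,N\}$. A nonnegative vector $E$ is achievable for scenario $0$ if and only if*
$$E(J)\le H(X_J)-\sum_{i\in J}H(X_i\mid X_{-i})\quad\text{for all }J\subseteq[N].$$
*The largest achievable sum is $\mathrm{DTC}(X_1,\dots,X_N)$.*

*(b) Let $\Theta=[N]$ with $N\ge3$, and let $P$ be exchangeable. Then for every $j$,*
$$C_j=\frac{\mathrm{DTC}(X_1,\dots,X_{N-1})}{N-1}-\log\sum_y\exp\Big(\mathbb E\log P(X_N=y\mid X_1,\dots,X_{N-2})\Big).$$

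***Trust has a shared budget:*** For two players, part (a) reads $E_1+E_2\le I(X_1;X_2)$. If all players know the same feature $W$, it reads $\sum_iE_i\le H(W)$. Adding players with the same knowledge does not enlarge this budget.

***Two sources of evidence:*** The first term in part (b) comes from the non-chameleons proving themselves to each other. The second comes from the chameleon's mistakes when it must speak first. That term is the umlaut information of [12], a variant of lautum information [20].

***Vague knowledge is enough:*** Suppose that each player sees each bit of a uniformly random word correctly with probability $0.51$, independently. By Theorem 4, a large group does as well, up to $o(1)$, as one whose members all know the word. For $K$ polynomial in $N$, the upper bound is $O((\log N)/N)$, which is the order obtained in [16]. A winning probability bounded away from zero requires $\log K=\Omega(N)$ when all speech is in turn.

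## 6 Conclusions

We found the exact asymptotic limits for confirming and naming uninformed chameleons by public discussion in turn, for arbitrary finite i.i.d. knowledge structures. The optimal strategies need no code. They control who speaks first.

Several questions remain open. Theorem 3 leaves a factor of three, and Theorem 4 gives no useful lower bound for small groups. Our strategies need the clue laws to be known, and we do not treat chameleons that hold partial clues. We also have not tested the strategies with LLM agents. Speaking protocols are already being compared in such experiments [15], and the suspicion rule is a natural candidate to add.

## Appendix: Proofs for the Technical Results

For a transcript $\tau$, let $\kappa_i(\tau\mid x_i)$ be the product of the probabilities with which a non-chameleon $i$ holding clues $x_i$ sends its messages in $\tau$.

### Proof of Proposition 1

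Let $\mathbf Q$ denote the law of the $Q$-play. Extend each $\tau\in F_n$ by letting players $1,\dots,N$ in turn announce their clues $x_1,\dots,x_N$ on the first $n$ topics. Consider only pairs $(\tau,x)$ with positive probability under $\mathbf Q$.

Let $\rho_i(\tau,x)$ be the product, over player $i$'s messages in the extended transcript, of the $\mathbf Q$-probability of the message given all earlier messages. The chain rule gives

$$\prod_i\rho_i(\tau,x)=\mathbf Q(\tau,x)=Q^n(x)\prod_i\kappa_i(\tau\mid x_i).$$

Define $R_i=\frac1n\log(\kappa_i/\rho_i)$. Then

$$R([N])=-\tfrac1n\log Q^n(x).\tag{2}$$

Fix $J\subseteq[N]$ and a law $P'$ for the clues of $J$. Let the players in $J$ follow the strategy with i.i.d. clues from $P'$. Let the other players mimic the $Q$-play, including its extension, and act arbitrarily after histories of $\mathbf Q$-probability zero. This experiment produces $(\tau,x)$ with probability

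$$P'^n(x_J)\prod_{i\in J}\kappa_i\prod_{i\notin J}\rho_i=\mathbf Q(\tau,x)\,P'^n(x_J)\,e^{nR(J)}.$$

Sum this identity over $x$ and $\tau\in F_n$. With $P'=Q_J$, the sum is at most one. With $J=A_\phi$ and $P'=P_\phi$, the experiment before the extension is a play of scenario $\phi$. Therefore

$$\mathbb E_{\mathbf Q}\big[\mathbf 1_{F_n}Q_J^n(X_J)e^{nR(J)}\big]\le1,\qquad
\mathbb E_{\mathbf Q}\big[\mathbf 1_{F_n}P_\phi^n(X_{A_\phi})e^{nR(A_\phi)}\big]\le e^{-nE_\phi+o(n)}.\tag{3}$$

By Markov's inequality, each variable in (3) exceeds $n$ times its bound with probability at most $1/n$. By Chebyshev's inequality, with probability $1-o(1)$, each $-\frac1n\log Q_J^n(X_J)$ is within $n^{-1/4}$ of $H_Q(X_J)$. The same holds for $-\frac1n\log P_\phi^n(X_{A_\phi})$ and $\ell_\phi(Q)$ whenever the latter is finite.

Since $\mathbf Q(F_n)$ is bounded away from zero, for large $n$ some $(\tau,x)$ with $\tau\in F_n$ avoids all these exceptional events. By (2) and (3), its vector $R$ satisfies

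$$R(J)\le H_Q(X_J)+o(1),\quad R([N])=H_Q(X)+o(1),\quad R(A_\phi)\le\ell_\phi(Q)-E_\phi+o(1)$$

for all $J$ and $\phi$. The first two conditions bound these vectors. Any limit point has the required properties. ∎

### Proof of Proposition 2

Condition on the chameleons' randomness and on the blocks before block $k$. Each chameleon statement in block $k$ is then a function of the non-chameleon statements that precede it. Write $J=A_\phi$.

A possible array $x_J$ of clues in the block has probability $e^{-b\ell_\phi(Q_k)}$. Hence

$$\mathbb E\,e^{b\,g_\phi(Q_k,R^{\sigma_k}(Q_k))}\le\sum_{x_J}\prod_{i\in J}e^{-b\hat H(x_i\mid v_i)},$$

where $v_i$ consists of the statements before player $i$ in the block, and $\hat H$ is empirical conditional entropy.

For fixed $v_i$, there are at most $(b+1)^{|\mathcal X|}$ conditional types of $x_i$. Each contains at most $e^{b\hat H(x_i\mid v_i)}$ sequences [6, Chapter 2]. So the factor of player $i$ sums over $x_i$ to at most $(b+1)^{|\mathcal X|}$.

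Summing from the last speaker in $J$ back to the first bounds the expectation by $(b+1)^{N|\mathcal X|}$. Iterating over the blocks gives $\mathbb E\,e^{mbG_\phi}\le(b+1)^{mN|\mathcal X|}$. Markov's inequality completes the proof. ∎

### Proof of Proposition 3

We prove the claim with $3\eta$ in place of $\eta$.

*Truncation.* Define $g^M$ by replacing $-\log P_\phi$ with $\min\{M,-\log P_\phi\}$. Then $g^M$ is continuous and increases to $g$ as $M\to\infty$.

For $Q\in\mathcal Q$, write the vector in the hypothesis as $\sum_\sigma p(\sigma)R^\sigma(Q)$. For some $M$, it satisfies $g^M_\Psi>E_\Psi-\eta$ for all $\Psi$. The same $p$ and $M$ work in a neighborhood of $Q$. By compactness, a single $M$ satisfies

$$\max_{R\in B(Q)}\min_{\Psi\in\mathcal L}\big(g^M_\Psi(Q,R)-E_\Psi\big)\ge-\eta\quad\text{for all }Q\in\mathcal Q.\tag{4}$$

By uniform continuity, choose $\omega$ so that each map $Q\mapsto g^M_\Psi(Q,R^\sigma(Q))$ changes by at most $\eta$ over distance $\omega$.

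*The rule.* Set

$$z_{k,\Psi}=g^M_\Psi\big(Q_k,R^{\sigma_k}(Q_k)\big)-E_\Psi+2\eta,\qquad \lambda_k(\Psi)\propto\exp\Big(-\frac1{\sqrt m}\sum_{j<k}z_{j,\Psi}\Big).$$

There is a constant $Z$, independent of $m$ and $b$, with $|z_{k,\Psi}|\le Z$. Let $s_i\in[0,1]$ be the suspicion of player $i$ under $\lambda_k$. The order $\sigma_k$ lists the players by nonincreasing $s_i+2\cdot\mathbf 1[i\in S]$.

*One block.* Let $Q\in\mathcal Q$ be within distance $\omega$ of $Q_k$. On $B(Q)$, the sum $R([N])$ is constant. Independence forces $R(S)=H_Q(X_S)$ as well. Thus, up to a term that does not depend on $R\in B(Q)$,

$$\sum_\Psi\lambda_k(\Psi)\,g^M_\Psi(Q,R)\quad\text{equals}\quad\sum_i\big(s_i+2\cdot\mathbf 1[i\in S]\big)R_i.$$

By Fact 1, $R^{\sigma_k}(Q)$ maximizes this expression, although $\sigma_k$ was chosen before $Q$ was known. From (4) and the choice of $\omega$, we get $\sum_\Psi\lambda_k(\Psi)z_{k,\Psi}\ge0$.

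*All blocks.* Take $m\ge Z^2$ and let $\Phi_k=\sum_\Psi\exp(-m^{-1/2}\sum_{j\le k}z_{j,\Psi})$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we have $\Phi_k\le(1+Z^2/m)\Phi_{k-1}$. Hence $\Phi_m\le|\mathcal L|e^{Z^2}$, and for each $\Psi$,

$$\frac1m\sum_kz_{k,\Psi}\ge-\frac{\log|\mathcal L|+Z^2}{\sqrt m}.$$

For large $m$, the right side is at least $-\eta$. Since $g\ge g^M$, we conclude that $G_\Psi\ge E_\Psi-3\eta$. ∎

### Proof of Theorem 1

*Necessity.* Fix $q$. The $(P_\theta\times q)$-play is a play of scenario $\theta$, in which the chameleons draw clues from $q$ and follow the strategy. Its probability of confirmation is therefore bounded away from zero. Apply Proposition 1 to the confirming transcripts, with $E_\theta=0$.

*Sufficiency.* Fix $\eta>0$. Apply Proposition 3 with $S=S_\theta$, with $\mathcal Q$ the set of all $P_\theta\times q$, and with $\mathcal L$ the singletons $\{\phi\}$ for $\phi\ne\theta$. Take $b=\lfloor n/m\rfloor$. Confirm if and only if $G_\phi\ge E_\phi-\eta$ for all $\phi\ne\theta$.

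In scenario $\theta$, the chameleons speak first in each block, so their statements are independent of that block's clues. Condition on these statements, and let $q_k$ be their empirical distribution. Each entry of $Q_k-P_\theta\times q_k$ then has mean zero and variance at most $1/b$. Since $m$ is fixed, all $Q_k$ are within $\omega$ of $\mathcal Q$ with probability $1-o(1)$, uniformly over chameleon strategies. In that event the group confirms.

In scenario $\phi\ne\theta$, Proposition 2 bounds the probability of confirmation by $e^{-n(E_\phi-\eta)+O(\log n)}$. Letting $\eta\to0$ slowly enough completes the proof. ∎

### Proof of Theorem 2

Write $L=\log(1/\delta)$.

(a) Suppose that the claim fails. Then there are $c'>c>C_\theta$ such that $T_\theta\le L/c'$ along a sequence $\delta\to0$. Choose $q$ with $\max_R\min_{\phi\neq\theta}g_\phi(P_\theta\times q,R)<c$. Let $n=\lfloor L/c\rfloor$, and let $F_n$ consist of the transcripts that reach verdict $\theta$ within $n$ topics.

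By Markov's inequality, $F_n$ has probability at least $1-c/c'-\delta$ in the $(P_\theta\times q)$-play. In each scenario $\phi\ne\theta$, it has probability at most $\delta\le e^{-nc}$. Proposition 1, with $E_\theta=0$ and all other exponents equal to $c$, contradicts the choice of $q$.

(b) Fix finite constants $0<c_\theta<C_\theta$, and fix $\varepsilon>0$ with $\varepsilon'=(|\Theta|+1)\varepsilon\le1/2$. The strategy repeats the following epoch on fresh topics.

1. For each scenario, run a confirmation discussion whose false-rejection and false-confirmation probabilities are at most $\varepsilon$. By Theorem 1, this takes a total of $n_0$ topics, where $n_0$ does not depend on $\delta$.
2. If exactly one scenario $\phi$ was confirmed, test it again with false-rejection probability at most $\varepsilon$ and false-confirmation probability at most $\delta/2$. This takes $(1+o(1))L/c_\phi$ topics. If $\phi$ is confirmed again, stop with verdict $\phi$.

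Consider scenario $\theta$, and condition on any past. An epoch gives the correct verdict with probability at least $1-\varepsilon'$, and a wrong verdict with probability at most $\delta/2$. The expected number of epochs is at most $1/(1-\varepsilon')\le2$, so the strategy is $\delta$-reliable.

A false scenario reaches step 2 only if $\theta$ is rejected in step 1. Therefore

$$\limsup_{\delta\to0}\frac{T_\theta}L\le\frac1{1-\varepsilon'}\Big(\frac1{c_\theta}+\frac{\varepsilon}{\min_\phi c_\phi}\Big).$$

Let $\varepsilon\to0$ and $c_\theta\uparrow C_\theta$ slowly enough as $\delta\to0$, and combine this with (a).

(c) By (1) and Fact 1,

$$\max_{R\in B(Q)}g_\phi(Q,R)=KL(Q_{A_\phi}\|P_\phi)+I_Q(X_{A_\phi};X_{S_\phi})=:f_\phi(Q).$$

The function $f_\phi$ is lower semicontinuous, and it vanishes exactly when $Q$ has the form $P_\phi\times q'$. Averaging the maximizers and using $g\ge0$ gives

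$$\frac1{|\Theta|}\min_{\phi\ne\theta}f_\phi(Q)\le\max_{R\in B(Q)}\min_{\phi\ne\theta}g_\phi(Q,R)\le\min_{\phi\ne\theta}f_\phi(Q).$$

The claim follows because $q$ ranges over a compact set. ∎

### Proof of Theorem 3

*Upper bound on $1-V_n$.* The bound is trivial if $\Gamma=0$. Otherwise, fix $0<c<\Gamma$ and $\eta>0$. Apply Proposition 3 with $S=\emptyset$, with $\mathcal Q$ the set of all distributions, and with $\mathcal L$ the pairs of scenarios, each with target $c$. Use $b=\lfloor nh/(m(c+h))\rfloor$, and announce a scenario with the lowest score.

Every pair of scores has average at least $c-\eta$. A wrong verdict therefore implies that the true scenario has score at least $c-\eta$. By Proposition 2, this has probability at most $e^{-n(c-\eta)h/(c+h)+o(n)}$.

At least $nc/(c+h)$ topics remain unopened, so the guess is correct with probability at most $e^{-nch/(c+h)}$. Now let $\eta\to0$ and $c\uparrow\Gamma$.

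*Lower bound on $1-V_n$.* Let $E=\limsup_n-\frac1n\log(1-V_n)$. Guessing the most likely word shows that $E\le h$.

Take strategies whose losing probability is $e^{-nE+o(n)}$ along a subsequence, and fix $Q$. Along a further subsequence, one verdict $\theta$ has probability at least $1/|\Theta|$ in the $Q$-play. In every other scenario, this verdict has probability at most $e^{-nE+o(n)}$.

Proposition 1 gives $R\in B(Q)$ with $g_\phi(Q,R)\ge E$ for all $\phi\ne\theta$, and $g_\theta(Q,R)\ge0$. Since $Q$ was arbitrary, $\Gamma\ge E/2$. Finally, $E\le\min\{2\Gamma,h\}\le3\Lambda$. ∎

### Proof of Theorem 4

Write $H=H(\nu)$ and $a=nH/N$.

**Upper bound.** Fix a strategy. Let $\mathbf Q$ be the law of the play in which all $N$ players receive their views and follow it. By conditional independence, a word $w$ and a transcript $\tau$ have probability

$$\mathbf Q(w,\tau)=\nu^n(w)\prod_i\bar\kappa_i(\tau\mid w),$$

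where $\bar\kappa_i$ is the average of $\kappa_i$ over player $i$'s clues given $w$.

Let $\rho_i$ be the product of the $\mathbf Q$-probabilities of player $i$'s messages, each given the earlier messages. If $\tau$ accuses $i$, include the additional factor $\mathbf Q(w\mid\tau)$. Then $\prod_i\rho_i=\mathbf Q(w,\tau)$, so $\prod_i(\rho_i/\bar\kappa_i)=\nu^n(w)$.

Let a chameleon in seat $i$ mimic this play and, if accused, draw its guess from $\mathbf Q(\cdot\mid\tau)$. It wins with probability at least $\mathbb E_{\mathbf Q}[\rho_i/\bar\kappa_i]$. By the AM–GM and Jensen inequalities, its average winning probability is at least

$$\mathbb E_{\mathbf Q}\Big[\frac1N\sum_i\frac{\rho_i}{\bar\kappa_i}\Big]\ge\mathbb E\big[\nu^n(W_1,\dots,W_n)^{1/N}\big]\ge e^{-a}.$$

**Lower bound.** Fix $\zeta\in(0,1/10)$. We show that $V_n\ge1-e^{-a}-6\zeta-o(1)$ as $N\to\infty$, uniformly in $n$ and in the views.

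This is trivial for $a\le\zeta$. Extra topics can be ignored, so $V_n$ is nondecreasing in $n$. Since $e^{-1/\zeta}\le\zeta$, it suffices to prove the bound with $5\zeta$ in place of $6\zeta$ for $\zeta\le a\le1/\zeta+H$. In this range, $n=\Theta(N)$.

*Hints.* A hint is the player's clue with probability $\beta$, and a uniformly random symbol otherwise. Its law is
$$p_i(y\mid w)=\beta D_i^w(y)+(1-\beta)/|\mathcal Y|.$$
Choose $\beta>0$, depending only on $\zeta$ and $|\mathcal Y|$, so that the ratio of any two such probabilities is at most $e^{\zeta^2}$.

*Scoring a topic.* A panel of distinct players $i_1,\dots,i_u$ gives hints $y_1,\dots,y_u$ in turn. Let $\mu_j$ be the posterior of the feature after $j$ hints, computed as if all of them were honest. Let $\bar p_j(y)=\sum_w\mu_{j-1}(w)p_{i_j}(y\mid w)$.

Next, all $N$ players state their clues, and the group forms an estimate $\hat w$ as described below. Each player has a *credit*, initially zero. The credit of $i_j$ increases by

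$$\log\frac{p_{i_j}(y_j\mid\hat w)}{\bar p_j(y_j)}\in[-\zeta^2,\zeta^2].$$

By Bayes' rule, these increments sum to $\log(\mu_u(\hat w)/\nu(\hat w))$.

*Estimating the feature.* For each ordered pair $w\ne w'$, count the players $i$ whose statement lies in $\{y:D_i^w(y)>D_i^{w'}(y)\}$. When all players are honest, the means of this count under $w$ and $w'$ differ by at least $\alpha N/2$. Let $\hat w$ be a value under which every count is within $\alpha N/8$ of its mean, or an arbitrary value if there is none.

The chameleon changes each count by at most one. By Hoeffding's inequality [14], all estimates are correct outside an event of probability $ne^{-\Omega(N)}=o(1)$. This event depends only on the features and the non-chameleons' clues. We may therefore analyze the process in which credits are computed with the true feature $W_t$.

*Panel size.* Given $W_t$, the honest hints are independent. For an honest hint $Y$ and $w'\ne W_t$, the variable $\sqrt{p_i(Y\mid w')/p_i(Y\mid W_t)}$ has conditional mean at most $1-(\alpha\beta)^2/8$. This is the standard bound on the Bhattacharyya coefficient of two laws at $L1$-distance at least $\alpha\beta$. The chameleon's corresponding factor is at most $e^{\zeta^2/2}$.

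We also have $\log(1+\sum_kz_k)\le2\sum_k\sqrt{z_k}$ for nonnegative $z_k$. Conditionally on earlier topics, it follows that

$$\mathbb E[-\log\mu_u(W_t)]\le\frac{2|\mathcal W|\,e^{\zeta^2/2}}{\sqrt{\min_w\nu(w)}}\Big(1-\frac{(\alpha\beta)^2}8\Big)^{u-1}.$$

Fix $u$, independent of $N$, so that this is at most $\zeta H$. A full panel then gains total credit at least $(1-\zeta)H$ in conditional expectation, whatever the chameleon does.

*The strategy.* A player is *cleared* once its credit reaches $E=(1-5\zeta)a$. Cleared players join no further panels.

1. While at least $u$ players are uncleared, score a new topic with the $u$ lowest-numbered of them as the panel. Use at most $\lfloor(1-2\zeta)n\rfloor$ topics in this stage.
2. If fewer than $u$ players are uncleared, let each of them be the sole panelist on up to $\lfloor\zeta n/u\rfloor$ topics.
3. Accuse an uncleared player, or player 1 if there is none.

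*All non-chameleons are cleared.* The total credit never exceeds $N(E+\zeta^2)\le(1-4\zeta)aN$. By the Azuma–Hoeffding inequality, outside an event of probability $o(1)$, using all the topics of stage 1 would give total credit at least $(1-3\zeta)aN-o(N)$. For large $N$ these bounds conflict. So stage 1 ends with fewer than $u$ uncleared players, with probability $1-o(1)$.

For a non-chameleon, $e^{-\text{credit}}$ is a martingale. Indeed, given the feature and the earlier hints, its hint has law $p_i(\cdot\mid W_t)$, and $\bar p_j$ sums to one. By the maximal inequality for nonnegative martingales, all non-chameleon credits stay above $-2\log N$ with probability at least $1-1/N$.

In stage 2, a non-chameleon's increments are bounded and i.i.d. Their mean is the mutual information between the feature and the hint. By Pinsker's inequality, this is at least $\min_w\nu(w)(\alpha\beta)^2/8$. Each of the fewer than $u$ remaining players has $\Theta(N)$ topics available. Hence all non-chameleons are cleared with probability $1-o(1)$.

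*The chameleon is rarely cleared.* When the chameleon gives the $j$-th hint, all earlier hints on that topic are honest. Given its information, the feature has law $\mu_{j-1}$. For any hint $y$, the ratio $p_{i_j}(y\mid W_t)/\bar p_j(y)$ therefore has conditional mean one. Thus $e^{\text{credit}}$ is a martingale for the chameleon, and it is cleared with probability at most $e^{-E}$.

*The second chance.* At least $\zeta n$ topics remain unopened, so the guess is correct with probability at most $e^{-\zeta nh}=o(1)$. Altogether,

$$V_n\ge1-e^{-(1-5\zeta)a}-o(1)\ge1-e^{-a}-5\zeta-o(1),$$

where we used $e^{-(1-5\zeta)a}-e^{-a}\le5\zeta ae^{-a/2}\le5\zeta$. Since $\zeta$ was arbitrary, the theorem follows. ∎

### Proof of Corollary 1

(a) For $R\in B(P)$, we have $g_i(P,R)=R_i-H(X_i\mid X_{-i})$. By Theorem 1, $E$ is achievable exactly when the vector $(E_i+H(X_i\mid X_{-i}))_i$ is dominated by a point of $B(P)$. Fact 1 turns this into the stated inequalities. For every $R\in B(P)$, the nonnegative numbers $g_i(P,R)$ sum to the dual total correlation.

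(b) Let $H_k$ be the entropy of any $k$ clues, and let $d(y)=-\mathbb E\log P(X_N=y\mid X_1,\dots,X_{N-2})$. Every $R\in B(P_j\times q)$ has $R_j=H(q)$ and $\sum_{i\ne j}R_i=H_{N-1}$. For $i\neq j$,

$$g_i(P_j\times q,R)=H_{N-2}-H_{N-1}+R_i+\sum_yq(y)d(y)-H(q).$$

The minimum over $i$ is largest when $R_i=H_{N-1}/(N-1)$ for all $i\ne j$. This vector lies in $B(P_j\times q)$, because it is the average of the vectors $R^\sigma$. The first three terms then sum to $\mathrm{DTC}(X_1,\dots,X_{N-1})/(N-1)$. By the Gibbs variational formula, the infimum over $q$ of the last two terms is $-\log\sum_ye^{-d(y)}$. ∎
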